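\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\allowdisplaybreaks

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\defeq}{\triangleq}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}
\newcommand{\ibls}{L^*_{\mathrm{IB}}}

\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Error of Computing the Information Bottleneck from Nearly Sufficient Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The information bottleneck curve of two random variables is unchanged when they are replaced by sufficient statistics. For finite alphabets, we determine how much it can change when the features are only nearly sufficient. If the features lose at most $\delta\le 1$ nats of mutual information and their dependence has rank at most $K\ge1$, the worst-case error over all sources and rates is
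\[
\sqrt{\delta}\,\log\bigl(1+K\sqrt{\delta}\bigr)+\delta\log^2(e/\delta)
\]
up to absolute constant factors. For fixed $K$, the error is thus of order $\delta\log^2(e/\delta)$. This is nearly the square of the bound given by continuity of entropy, yet it exceeds the lost information by an unbounded factor, even for a binary target. The lower bound holds for every rule that uses only the distribution of the features.
\end{abstract}

\section{Introduction}
Information measures of high-dimensional data $X,Y$ are often evaluated on learned features $S=s(X)$ and $T=t(Y)$. Xu and Zheng \cite{xu2025} call this \emph{separable computation}. They prove that it is exact for several measures when $S$ and $T$ are sufficient statistics. One of these measures is the information bottleneck curve \cite{tishby2000}, for which the invariance on the source side was observed by Harremo\"es and Tishby \cite{harremoes2007} and extended to standard Borel spaces by Armstrong \cite{armstrong2026}. Learned features, however, almost always lose some mutual information $\delta>0$. The effect of this loss is listed as a direction for further work in \cite{armstrong2026}.

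Several stability bounds are available. Kolchinsky, Tracey and Van Kuyk \cite{kolchinsky2018} treat targets that are nearly deterministic functions of the source. Hirche and Winter \cite{hirche2020} approximate the curve through an approximately sufficient statistic built from a net of the probability simplex. Tavakoli and Bose \cite{tavakoli2026} bound the error at all rates by a function of the sufficiency deficit. The standard tools, Pinsker's inequality and continuity of conditional entropy, give an error of $O(\sqrt{\delta}\log(|\cY|/\delta))$. At large rates, on the other hand, the error is exactly $\delta$. To our knowledge, the correct order was not known even for binary $Y$.

In this paper, we find the worst-case error for finite alphabets and $\delta\le1$, up to absolute constants. It is a function of $\delta$ and of the rank $K$ of the dependence between the \emph{features}, so the raw data may have any size and rank. The error has order $\delta\,(K+\log^2(e/\delta))$ when $\delta\le K^{-2}$, and order $\sqrt{\delta}\log(1+K\sqrt\delta)$ when $\delta\ge K^{-2}$. The lower bound comes from two explicit sources. In both, the features discard one bit that says little about $Y$ but tells the encoder when a description is worth sending. The upper bound starts from the averaged encoder of \cite{xu2025,armstrong2026}. Averaging now loses relevance, but it also saves rate. We show that for an optimal encoder the saving offsets most of the loss.

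\section{Preliminaries and Notations}
All data, features and bottleneck variables have finite alphabets, from which symbols of probability zero are removed. Logarithms are natural, $[n]\defeq\{1,\dots,n\}$, and $x_+\defeq\max\{x,0\}$. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$. Operations on vectors are entrywise, and $\ip{\mu}{f}\defeq\sum_y\mu(y)f(y)$.

For distributions $\mu,\nu$, the squared Hellinger distance is
\[
h(\mu,\nu)\defeq\sum_y\bigl(\sqrt{\mu(y)}-\sqrt{\nu(y)}\bigr)^2 .
\]
It is jointly convex, is at most $\min\{2,D(\mu\|\nu)\}$, and satisfies $h(\mu,\nu)\le 2h(\mu,\rho)+2h(\rho,\nu)$.

\subsection{Rank and Approximate Sufficiency}
The \emph{rank} of a pair $(S,T)$ is the rank of the matrix $P_{S,T}$ minus one. It equals the number of modes in the modal decomposition of the pair \cite{huang2024,xu2025}, and also the dimension of the convex hull of the distributions $P_{T|S=s}$. For features $S=s(X)$ and $T=t(Y)$, it is at most $\min\{|\cS|,|\cT|\}-1$ and at most the rank of $(X,Y)$.

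\begin{definition}
Features $S=s(X)$, $T=t(Y)$ are \emph{$\delta$-sufficient} if $I(X;Y)-I(S;T)\le\delta$.
\end{definition}

The case $\delta=0$ is the hypothesis of \cite{xu2025}. By the chain rule,
\begin{align}
I(X;Y)-I(S;T)=I(X;Y|T)+I(X;T|S).\label{eq:split}
\end{align}

\subsection{Information Bottleneck}
For $R\ge0$ and $\beta>0$, let
\begin{align*}
\vartheta_{X,Y}(R)&\defeq\max\{I(U;Y)\colon I(U;X)\le R\},\\
\ibls(X,Y;\beta)&\defeq\min\,[I(U;X)-\beta I(U;Y)],
\end{align*}
where $U$ ranges over variables with $U-X-Y$. Both optima are attained, and $\vartheta_{X,Y}$ is concave and nondecreasing \cite{witsenhausen1975}. Data processing gives $\vartheta_{S,T}\le\vartheta_{X,Y}$. The error of separable computation is
\begin{align}
\Gamma\defeq\sup_{R\ge0}\,[\vartheta_{X,Y}(R)-\vartheta_{S,T}(R)].
\end{align}
By the following standard duality, proved in Section~\ref{pf:dual}, the same number measures the error in the Lagrangian.

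\begin{proposition}\label{prop:dual}
We have
\[
\Gamma=\sup_{\beta>0}\frac{\ibls(S,T;\beta)-\ibls(X,Y;\beta)}{\beta}.
\]
\end{proposition}

\section{Main Results}
From now on, $K\ge1$ is an integer, $0<\delta\le1$, and
\begin{align}
\Psi(K,\delta)\defeq\sqrt{\delta}\,\log\bigl(1+K\sqrt{\delta}\bigr)+\delta\log^2\frac e\delta .
\end{align}

\subsection{Lower Bound}
Our first result limits any extension of \cite[Theorem 3]{xu2025} to nearly sufficient features. The examples are given in Section~\ref{pf:lower}.

\begin{theorem}\label{thm:lower}
For all $K$ and $\delta$, there are a pair $(X,Y)$ with $|\cY|\le K+1$ and $\delta$-sufficient features $S=s(X)$, $T=Y$ such that $\Gamma\gtrsim\Psi(K,\delta)$.
\end{theorem}

\begin{remark}
The pair $(S,T)$ is itself a source, for which the identity features are sufficient. A rule that sees only $P_{S,T}$, $K$ and $\delta$ returns the same curve for this source and for $(X,Y)$. On one of them its uniform error is at least $\Gamma/2$. No correction applied after feature extraction can therefore improve the order in Theorem~\ref{thm:lower}.
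\end{remark}

The dependence on $K$ cannot be removed by bounding the rate and the mutual information instead. This is shown in Section~\ref{pf:bounded}.

\begin{proposition}\label{prop:bounded}
For each $\epsilon>0$, there are $X,Y$ and $S=s(X)$ with $I(S;Y)=1$ and $I(X;Y)\le1+\epsilon$, such that $\vartheta_{X,Y}(1)=1$ and $\vartheta_{S,Y}(1)\le\epsilon$.
\end{proposition}

\subsection{Matching Upper Bound}
The examples of Theorem~\ref{thm:lower} are the worst possible, even when only the features have bounded rank. The proof is in Section~\ref{pf:upper}.

\begin{theorem}\label{thm:upper}
Suppose $S=s(X)$ and $T=t(Y)$ are $\delta$-sufficient and $(S,T)$ has rank at most $K$. Then $\Gamma\lesssim\Psi(K,\delta)$.
\end{theorem}

Together, the two theorems give
\begin{align*}
\sup\Gamma\asymp
\begin{cases}
\delta\,\bigl(K+\log^2(e/\delta)\bigr), & \delta\le K^{-2},\\[2pt]
\sqrt\delta\,\log\bigl(1+K\sqrt\delta\bigr), & K^{-2}\le\delta\le1 .
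\end{cases}
\end{align*}
The supremum is over all sources and $\delta$-sufficient features. The answer is the same whether $K$ bounds the rank of $(S,T)$, the rank of $(X,Y)$, or $|\cY|-1$.

\subsection{Optimal Encoders}
For a sufficient $S$, every optimal $U$ satisfies $U-S-X$ \cite[Theorem 3]{xu2025}. The proof of Theorem~\ref{thm:upper} gives a quantitative version, derived in Section~\ref{pf:cor}. We do not claim that this bound is tight at every $\beta$.

\begin{corollary}\label{cor:markov}
Suppose $S=s(X)$, $I(X;Y|S)\le\delta$, and $(S,Y)$ has rank at most $K$. For $\beta\ge1$, every $U$ attaining $\ibls(X,Y;\beta)$ satisfies
\[
I(U;X|S)\lesssim\beta\delta\,\bigl(K+\log^2(e/\delta)\bigr).
\]
\end{corollary}

\section{Discussions}
The two feature extractors play different roles. Information lost by $t$ lowers the curve by at most the amount lost [cf.\ \eqref{eq:target}], so all amplification is due to $s$. Since $\vartheta_{X,Y}(R)$ is the error exponent of testing against independence at communication rate $R$ \cite{ahlswede1986}, our theorems also give the worst-case loss in this exponent from symbolwise preprocessing. Theorem~\ref{thm:upper} covers randomized extractors as well. It suffices to append independent finite random seeds to $X$ and $Y$, which changes neither $I(X;Y)$ nor $\vartheta_{X,Y}$.

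The upper bound also shows that features designed for mutual information serve the bottleneck almost equally well when the target alphabet is fixed. Let $|\cY|=n\ge2$ and $L\ge2n$. Kartowsky and Tal \cite{kartowsky2019} show that some $S=s(X)$ with at most $L$ values has $I(X;Y|S)=O_n(L^{-2/(n-1)})$, and that this power of $L$ is optimal in the worst case. By Theorem~\ref{thm:upper}, the same feature gives the whole curve within $O_n(L^{-2/(n-1)}\log^2L)$. The continuity bound would give half of this exponent.

\section{Proofs}
We begin with two general facts.

\begin{lemma}\label{lem:hell}
For distributions $\mu,\nu$ and a function $f$ with $|f|\le M$,
\[
|\ip{\mu-\nu}{f}|\le2\sqrt{h(\mu,\nu)\ip{\nu}{f^2}}+Mh(\mu,\nu).
\]
\end{lemma}
\begin{IEEEproof}
Write $\mu-\nu=2\sqrt\nu(\sqrt\mu-\sqrt\nu)+(\sqrt\mu-\sqrt\nu)^2$ and apply the Cauchy--Schwarz inequality to the first term.
\end{IEEEproof}

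The second fact is a form of the usual optimality condition of rate-distortion theory. Its proof follows the perturbation argument for strong data processing inequalities in \cite{anantharam2013}. Write $p_x\defeq P_{Y|X=x}$ and $q_u\defeq P_{Y|U=u}$, and for $f\colon\cY\to\mathbb R$ define the random variable
\begin{align}
G(f)\defeq\ip{p_X}{f}-\ip{q_U}{e^f-1}.
\end{align}

\begin{lemma}\label{lem:opt}
If $U$ attains $\ibls(X,Y;\beta)$, then $\E[e^{\beta G(f)}\,|\,U=u]\le1$ for all $u$ and $f$.
\end{lemma}
\begin{IEEEproof}
Let $\mu\defeq P_{X|U=u}$, let $\rho$ be a distribution on the support of $\mu$, and put $p_\rho\defeq\sum_x\rho(x)p_x$. For small $\epsilon>0$, we have $\mu=\epsilon\rho+(1-\epsilon)\rho_\epsilon$ for a distribution $\rho_\epsilon$ with $D(\rho_\epsilon\|\mu)=O(\epsilon^2)$. Split $u$ into two symbols with posteriors $\rho$ and $\rho_\epsilon$. This raises $I(U;X)$ by $P_U(u)[\epsilon D(\rho\|\mu)+O(\epsilon^2)]$ and raises $I(U;Y)$ by at least $P_U(u)\,\epsilon D(p_\rho\|q_u)$. Optimality therefore gives $\beta D(p_\rho\|q_u)\le D(\rho\|\mu)$.

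Now take $\rho(x)\propto\mu(x)e^{\beta\ip{p_x}{f}}$. Then
\begin{align*}
&\log\E[e^{\beta G(f)}\,|\,U=u]\\
&\quad=\beta\bigl(\ip{p_\rho}{f}-\ip{q_u}{e^f-1}\bigr)-D(\rho\|\mu)\\
&\quad\le\beta D(p_\rho\|q_u)-D(\rho\|\mu)\le0,
\end{align*}
where the first inequality is the variational bound on divergence.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:dual}}\label{pf:dual}
Define
\[
F_{X,Y}(\beta)\defeq-\frac{\ibls(X,Y;\beta)}{\beta}=\max_{R\ge0}\Bigl[\vartheta_{X,Y}(R)-\frac R\beta\Bigr].
\]
The last expression shows that $F_{X,Y}-F_{S,T}\le\Gamma$.

For the converse, both curves vanish at $R=0$. Fix $R>0$, and let $\lambda\ge0$ be the slope of a supporting line of $\vartheta_{S,T}$ at $R$. If $\lambda>0$, take $\beta=1/\lambda$. Then $\vartheta_{S,T}(R)=F_{S,T}(\beta)+R/\beta$, while $\vartheta_{X,Y}(R)\le F_{X,Y}(\beta)+R/\beta$. If $\lambda=0$, then $\vartheta_{S,T}(R)=I(S;T)$. The gap at $R$ is then at most $I(X;Y)-I(S;T)$, which is the limit of $F_{X,Y}-F_{S,T}$ as $\beta\to\infty$.\hfill\IEEEQED

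\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}
It suffices to give one source for each term of $\Psi$. We use that the divergence of $\mathrm{Ber}(\frac{1\pm\eta}2)$ from $\mathrm{Ber}(\frac12)$ is at most $\eta^2$.

\subsubsection{A rare event}
Let $L\ge8$, $m\defeq e^{-L}$ and $\eta\defeq8/L$. Let $X$ take the values $0,+,-$ with probabilities $1-m$, $m/2$, $m/2$. Let $Y$ be binary, with $\pr\{Y=1|X\}$ equal to $0$, $\frac{1+\eta}2$, $\frac{1-\eta}2$, respectively. For $S\defeq\mathbf 1\{X\ne0\}$,
\[
I(X;Y|S)\le m\eta^2=64e^{-L}/L^2 .
\]
The channel from $S$ to $Y$ erases $S$ with probability $1/2$ and outputs $0$ for an erasure. Hence $\vartheta_{S,Y}(R)\le R/2$ for all $R$.

For $U\defeq\mathbf 1\{X=+\}$, we have $I(U;X)=H(U)\le\frac m2(L+2)$ and
\begin{align*}
I(U;Y)&\ge\tfrac m2D\bigl(\mathrm{Ber}(\tfrac{1+\eta}2)\,\big\|\,\mathrm{Ber}(\tfrac m2)\bigr)
\ge\tfrac m2\bigl(\tfrac{1+\eta}2L-1\bigr).
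\end{align*}
Therefore
\[
\Gamma\ge I(U;Y)-\tfrac12I(U;X)\ge\tfrac m4(\eta L-4)=m .
\]
If $\delta\le e^{-8}$, choose $L\ge8$ with $64e^{-L}/L^2=\delta$. Then $\log(e/\delta)=1+L+2\log(L/8)\le2L$, so
\[
\Gamma\ge\delta L^2/64\ge\delta\log^2(e/\delta)/256 .
\]
If $\delta>e^{-8}$, the source with $L=8$ suffices, because $\delta\log^2(e/\delta)$ is bounded. This also settles $K=1$, since $\sqrt\delta\log(1+\sqrt\delta)\le\delta$.

\subsubsection{A random coordinate}
Let $K\ge2$, and put
\[
\eta\defeq\sqrt\delta,\quad k\defeq\min\{\lfloor K/2\rfloor,\lceil1/\eta\rceil\},\quad Q\defeq\lfloor K/k\rfloor\ge2 .
\]
Let $S=(S_1,\dots,S_k)$, $B$ and $N$ be independent and uniform on $[Q]^k$, $\{-1,1\}$ and $[k]$, and set $X\defeq(S,B)$. Given these variables, let $E$ be a bit that equals $1$ with probability $(1+\eta B)/2$. Set $Y\defeq(N,S_N)$ if $E=1$, and $Y\defeq\bot$ otherwise. Then $|\cY|=kQ+1\le K+1$ and $I(X;Y|S)=I(B;E)\le\delta$.

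The coordinates of $S$ are independent, so any $U$ generated from $S$ satisfies
\[
I(U;Y)=\frac1{2k}\sum_{i=1}^kI(U;S_i)\le\frac{I(U;S)}{2k}.
\]
Thus $\vartheta_{S,Y}(R)\le R/(2k)$.

An encoder that sees $B$ can do better. For $\theta\in[0,1]$, it uses fresh randomness to draw a bit $A$ that equals $1$ with probability $(1+\theta B)/2$. It outputs $U\defeq S$ if $A=1$, and $U\defeq\bot$ otherwise. Since $A$ is a function of $U$ and $E$ is a function of $Y$,
\begin{align*}
I(U;X)&=I(A;B)+\tfrac k2\log Q\le\theta^2+\tfrac k2\log Q,\\
I(U;Y)&\ge I(U;Y|A,E)=\tfrac{1+\theta\eta}4\log Q .
\end{align*}
Taking $\theta\defeq\min\{1,\frac14k\eta\log Q\}$, we get
\begin{align}
\Gamma\ge\frac{\theta\eta}4\log Q-\frac{\theta^2}{2k}\ge\frac{\theta\eta}8\log Q.\label{eq:ex2}
\end{align}

Let $\omega\defeq K\sqrt\delta$. If $k<\lceil1/\eta\rceil$, then $K/3\le k<1/\eta$. So $\omega/3\le k\eta<1$, and $\theta\gtrsim\omega\ge\log(1+\omega)$. Otherwise $1\le k\eta\le2$, so $\theta\gtrsim1$ and $Q\ge\max\{2,\omega/4\}$, which gives $Q^4\ge1+\omega$. In both cases, \eqref{eq:ex2} yields $\Gamma\gtrsim\sqrt\delta\log(1+\omega)$.\hfill\IEEEQED

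\subsection{Proof of Proposition~\ref{prop:bounded}}\label{pf:bounded}
For $Q\ge3$, let $S$ be uniform on $[Q]$ and let $B\sim\mathrm{Ber}(1/\log Q)$ be independent of $S$. Set $X\defeq(S,B)$. Let $Y\defeq S$ if $B=1$, and $Y\defeq\bot$ otherwise. The channel from $S$ to $Y$ is an erasure channel, so $I(S;Y)=1$ and $\vartheta_{S,Y}(1)\le1/\log Q$. Since $Y$ is a function of $X$, we have $I(X;Y)=H(Y)=1+H(B)$. The choice $U=Y$ and concavity give $\vartheta_{X,Y}(R)=R$ for $R\le H(Y)$. Now take $Q$ large.\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}
Any $U$ with $U-X-Y$ satisfies
\begin{align}
I(U;Y)-I(U;T)=I(U;Y|T)\le I(X;Y|T).\label{eq:target}
\end{align}
By \eqref{eq:split}, replacing $Y$ with $T$ thus lowers the curve by at most $\delta\le\Psi(K,\delta)$, and $I(X;T|S)\le\delta$. So we may assume $T=Y$. By Proposition~\ref{prop:dual}, we must bound $F_{X,Y}(\beta)-F_{S,Y}(\beta)$. Both terms vanish for $\beta<1$. Fix $\beta\ge1$, and let $U$ attain $\ibls(X,Y;\beta)$.

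Let $r_s\defeq P_{Y|S=s}$. The convex hull $\cP$ of these distributions has dimension at most $K$. We abbreviate the random vectors $p_X,r_S,q_U$ as $p,r,q$, and define the random variables
\begin{gather*}
d\defeq h(p,r),\qquad b\defeq h(r,q),\\
m_j\defeq r\bigl(\{y\colon r(y)>e^{3j}q(y)\}\bigr),\quad j\ge1 .
\end{gather*}
Note that $\E\,d\le\E\,D(p\|r)=I(X;Y|S)\le\delta$.

We need three lemmas. In Lemma~\ref{lem:opt}, the test function may depend on $U$ only. The first lemma lets it move toward $r$, at a cost exponential in $K$. The idea of shrinking a convex set toward a point is taken from the analysis of universal portfolios by Blum and Kalai \cite{blum1999}.

\begin{lemma}\label{lem:shrink}
Let $0<\tau<1$ and $c\ge0$. For each $u$ and $z\in\cP$, let $f_{u,z}$ be a real function on $\cY$, measurable in $z$. Write $z_\tau\defeq(1-\tau)z+\tau r$. Suppose that a function $A$ of $(X,U)$ satisfies
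\begin{align}
G(f_{U,z_\tau})\ge A-c\,[h(z,q)+b]\quad\text{for all }z\in\cP.\label{eq:hyp}
\end{align}
Then $\E\,e^{\beta(A-2cb)}\le(1-\tau)^{-K}$.
\end{lemma}
\begin{IEEEproof}
Let $\pi_u$ be the probability density on $\cP$ proportional to $\exp(-\beta c\,h(z,q_u)/\tau)$. It is taken with respect to Lebesgue measure on the affine hull of $\cP$, or the unit mass if $\cP$ is a point. Lemma~\ref{lem:opt} gives
\begin{align}
\E\int_\cP e^{\beta G(f_{U,z})}\pi_U(z)\,dz\le1 .\label{eq:int}
\end{align}
The map $z\mapsto z_\tau$ sends $\cP$ into itself and has Jacobian at least $(1-\tau)^K$. By convexity of $h$,
\[
\pi_U(z_\tau)\ge\pi_U(z)\,e^{\beta c[h(z,q)-b]} .
\]
Restricting to the image of this map and using \eqref{eq:hyp}, the integral in \eqref{eq:int} is at least
\begin{align*}
&(1-\tau)^K\int_\cP e^{\beta G(f_{U,z_\tau})}\pi_U(z_\tau)\,dz\\
&\qquad\ge(1-\tau)^Ke^{\beta(A-2cb)} .
\end{align*}
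Taking expectations proves the claim.
\end{IEEEproof}

The second lemma says that an optimal encoder approximates $r$ well, both in Hellinger distance and at every scale of the likelihood ratio.

\begin{lemma}\label{lem:tails}
Define
\begin{align*}
\xi_0&\defeq\beta\,(b/32-3d)-6K,\\
\xi_j&\defeq\beta j\,(m_j/2-d)-e^{-j}(8\beta b+2K),\quad j\ge1 .
\end{align*}
Then $\E\,e^{\xi_j}\le1$ for all $j\ge0$.
\end{lemma}
\begin{IEEEproof}
For $j=0$, let $\phi\defeq(z-q)/(z+q)$, with $0/0=0$, and take $f_{U,z}\defeq\phi/4$. Put
\[
\Lambda\defeq\ip{z-q}{\phi}=\ip{z+q}{\phi^2}\ge h(z,q).
\]
Lemma~\ref{lem:hell} gives
\[
|\ip{p-z}{\phi}|\le2\sqrt{h(p,z)\Lambda}+h(p,z)\le\tfrac14\Lambda+5h(p,z).
\]
Since $e^x\le1+x+x^2$ for $|x|\le1$,
\begin{align*}
G(f_{U,z})&\ge\tfrac14\ip{p-q}{\phi}-\tfrac1{16}\Lambda
\ge\tfrac18h(z,q)-\tfrac54h(p,z).
\end{align*}
We apply this at $z_\tau$, with $1-\tau=1/384$. Convexity gives
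\[
\zeta\defeq h(z_\tau,r)\le\frac{h(z,r)}{384}\le\frac{h(z,q)+b}{192}.
\]
Also, $h(z_\tau,q)\ge b/2-\zeta$ and $h(p,z_\tau)\le2d+2\zeta$. Hence $G(f_{U,z_\tau})\ge b/16-3d-3\zeta$, and \eqref{eq:hyp} holds with $A=b/16-3d$ and $c=1/64$. As $384<e^6$, Lemma~\ref{lem:shrink} gives the claim.

For $j\ge1$, let $\tau\defeq e^{-j}<1/2$. Take $f_{U,z}\defeq j\,\mathbf 1_{B_z}$, where $B_z\defeq\{y\colon z(y)>q(y)/\tau^2\}$. On $B_z$ we have $\sqrt z-\sqrt q\ge\sqrt q/(2\tau)$. Thus $q(B_z)\le4\tau^2h(z,q)$, and
\[
G(f_{U,z})\ge j\,p(B_z)-4\tau h(z,q).
\]
Since $z_\tau\ge\tau r$, the set $B_{z_\tau}$ contains the set that defines $m_j$. The entrywise inequality $p\ge r/2-(\sqrt p-\sqrt r)^2$ then gives $p(B_{z_\tau})\ge m_j/2-d$. Moreover, $h(z_\tau,q)\le h(z,q)+b$. So \eqref{eq:hyp} holds with $A=j(m_j/2-d)$ and $c=4\tau$. The claim follows from Lemma~\ref{lem:shrink} and $(1-\tau)^{-K}\le e^{2\tau K}$.
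\end{IEEEproof}

Next, as in \cite[Lemma 5]{xu2025}, let $U'$ be generated from $S$ by the channel $P_{U|S}$. Then $P_{S,U'}=P_{S,U}$, and
\begin{align}
I(U';S)=I(U;X)-J,\qquad J\defeq I(U;X|S).\label{eq:rate}
\end{align}
The third lemma bounds the relevance lost in terms of the rate $J$ saved. Put
\[
\gamma\defeq\frac{\delta}{K+1},\ \ M\defeq\log\Bigl(1+\frac e\gamma\Bigr),\ \ \alpha\defeq\log\Bigl(1+\sqrt{\tfrac K\beta}\Bigr),
\]
and note that $M\ge\log(e/\delta)\ge1$.

\begin{lemma}\label{lem:loss}
We have
\[
I(U;Y)-I(U';Y)\lesssim M\delta+\Bigl(\alpha+\frac M{\sqrt\beta}\Bigr)\sqrt{\delta\min\{J,1\}} .
\]
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: a bounded score.} Let $w(y)\defeq\max_sr_s(y)>0$ be Shtarkov's envelope \cite{shtarkov1987}, and let $s_y$ attain this maximum. The matrix $[r_{s_y}(y')]_{y,y'}$ is stochastic and has rank at most $K+1$. Its eigenvalues lie in the unit disk, so its trace satisfies $\sum_yw(y)\le K+1$. Define
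\[
g_u\defeq\min\{q_u,ew\}+\gamma w,\qquad\ell_{s,u}\defeq\log\frac{g_u}{r_s+\gamma w}.
\]
Both $g_u$ and $r_s+\gamma w$ lie between $\gamma w$ and $(e+\gamma)w$. Also, $\min\{q_u,ew\}$ lies between $q_u$ and $r_s$. Hence
\begin{align}
|\ell_{s,u}|\le M,\qquad|\ell_{s,u}|\le\Bigl|\log\frac{q_u}{r_s}\Bigr|\ \text{ where }r_s>0.\label{eq:ell}
\end{align}

Let $q'\defeq\E[r|U]$, so that $q'\le w$. Entrywise,
\[
q\log\frac q{g_U}\le q\Bigl(\log\frac q{eq'}\Bigr)_+\le q\log\frac q{q'}-q+q' .
\]
As $q=\E[p|U]$, convexity gives $\E\,D(q\|q')\le\E\,D(p\|r)\le\delta$. Therefore
\[
I(U;Y)\le H(Y)+\E\ip{p}{\log g_U}+\delta .
\]
Since $\sum_yg_u(y)\le1+\delta$, Gibbs' inequality gives
\[
I(U';Y)\ge H(Y)+\E\ip{r}{\log g_U}-\delta .
\]
Let $Z(x,u)\defeq\ip{p_x-r_{s(x)}}{\ell_{s(x),u}}$. From $\E[p|S,U']=r$, we get $\E\ip{p-r}{\log(r+\gamma w)}=0$ and $\E\,Z(X,U')=0$. Thus
\begin{align}
&I(U;Y)-I(U';Y)\notag\\
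&\qquad\le2\delta+\E\,Z(X,U)-\E\,Z(X,U').\label{eq:loss}
\end{align}

\emph{Step 2: the second moment of the score.} Let $v(s,u)\defeq\ip{r_s}{\ell_{s,u}^2}$ and $n\defeq\lceil M\rceil$. At a symbol with $0<r\le e^3q$, \eqref{eq:ell} gives $r\,\ell_{S,U}^2\le4e^3(\sqrt r-\sqrt q)^2$. At a symbol with $r>e^3q$, let $i$ be the largest $j\le n$ with $r>e^{3j}q$. Then \eqref{eq:ell} gives $|\ell_{S,U}|\le3(i+1)$, so $\ell_{S,U}^2\le72\sum_{j=1}^ij$. Summing over symbols,
\begin{align}
v(S,U)\lesssim b+\sum_{j=1}^nj\,m_j .\label{eq:v}
\end{align}

Let $\kappa\defeq K/\beta$ and $\xi\defeq\max\{0,\xi_0,\dots,\xi_n\}$. Lemma~\ref{lem:tails} gives $\E\,e^\xi\le n+2$. Rearranging $\xi_j\le\xi$, and using $b\le2$ and $m_j\le1$, we obtain
\begin{align*}
b&\lesssim\min\{1,\kappa\}+d+\xi/\beta,\\
j\,m_j&\lesssim\min\{j,\kappa e^{-j}\}+jd+\xi/\beta,\quad j\in[n].
\end{align*}
The sum $\min\{1,\kappa\}+\sum_{j\ge1}\min\{j,\kappa e^{-j}\}$ is $O(\kappa)$ for $\kappa\le1$ and $O((1+\log\kappa)^2)$ for $\kappa>1$. In either case it is $O(\alpha^2)$. So \eqref{eq:v} gives, for an absolute constant $C_1$,
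\[
v(S,U)\le C_1\bigl(\alpha^2+M^2d+M\xi/\beta\bigr).
\]
Set $\bar\xi\defeq\log((n+2)/\delta)\lesssim M$ and $V\defeq C_1(\alpha^2+M\bar\xi/\beta)$. Then $\E(\xi-\bar\xi)_+\le\E\,e^{\xi-\bar\xi}\le\delta$. As $\beta\ge1$,
\begin{align}
\sqrt V\lesssim\alpha+\frac M{\sqrt\beta},\qquad\E\,(v(S,U)-V)_+\lesssim M^2\delta.\label{eq:V}
\end{align}

\emph{Step 3: changing the encoder.} With $d$ and $v$ evaluated at $x$ and $(s(x),u)$, Lemma~\ref{lem:hell} gives
\[
|Z(x,u)|\le2\sqrt{dV}+2\sqrt{d\,(v-V)_+}+Md .
\]
We multiply by $P_X(x)\,|P_{U|X}(u|x)-P_{U|S}(u|s(x))|$ and sum over $x$ and $u$. For the first term, Pinsker's inequality gives
\[
\E\,\|P_{U|X}(\cdot|X)-P_{U|S}(\cdot|S)\|_1^2\le4\min\{J,1\}.
\]
For the other two, we bound the absolute difference by the sum and use $P_{S,U'}=P_{S,U}$. The Cauchy--Schwarz inequality and $\E\,d\le\delta$ then yield
\begin{align*}
&\E\,Z(X,U)-\E\,Z(X,U')\le4\sqrt{\delta V\min\{J,1\}}\\
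&\qquad\qquad+4\sqrt{\delta\,\E\,(v(S,U)-V)_+}+2M\delta .
\end{align*}
Combining this with \eqref{eq:loss} and \eqref{eq:V} proves the lemma.
\end{IEEEproof}

We now finish the proof of Theorem~\ref{thm:upper}. By \eqref{eq:rate},
\begin{align}
0&\le F_{X,Y}(\beta)-F_{S,Y}(\beta)\notag\\
&\le I(U;Y)-I(U';Y)-J/\beta.\label{eq:trade}
\end{align}
For any $a\ge0$, we have $a\sqrt{\min\{J,1\}}-J/(2\beta)\le\min\{a,\beta a^2\}$. Apply this to each of the two terms of Lemma~\ref{lem:loss} that involve $J$. Since $\beta\ge1$ and $M\delta\le\min\{M\sqrt\delta,M^2\delta\}$, we obtain
\begin{align}
F_{X,Y}(\beta)-F_{S,Y}(\beta)&\lesssim\min\{\alpha\sqrt\delta,\beta\alpha^2\delta\}\notag\\
&\quad+\min\{M\sqrt\delta,M^2\delta\}.\label{eq:final}
\end{align}

Let $\omega\defeq K\sqrt\delta$. From $\beta=K/(e^\alpha-1)^2$ and $\alpha\le2\sinh(\alpha/2)$, we get $\beta\alpha^2\le Ke^{-\alpha}$. The first minimum in \eqref{eq:final} is therefore at most
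\[
\sqrt\delta\,\min\{\alpha,\omega e^{-\alpha}\}\le\sqrt\delta\log(1+\omega),
\]
because $\alpha>\log(1+\omega)$ implies $\omega e^{-\alpha}\le\frac\omega{1+\omega}\le\log(1+\omega)$.

For the second minimum, if $K\le1/\delta$, then $M\lesssim\log(e/\delta)$, so $M^2\delta\lesssim\delta\log^2(e/\delta)$. If $K>1/\delta$, then $\omega\ge\sqrt K$ and $M\lesssim\log(2K)\lesssim\log(1+\omega)$, so $M\sqrt\delta\lesssim\sqrt\delta\log(1+\omega)$. Hence \eqref{eq:final} is $O(\Psi(K,\delta))$, uniformly in $\beta$.\hfill\IEEEQED

\subsection{Proof of Corollary~\ref{cor:markov}}\label{pf:cor}
From \eqref{eq:trade} and Lemma~\ref{lem:loss},
\[
J\lesssim\beta M\delta+\bigl(\beta\alpha+\sqrt\beta M\bigr)\sqrt{\delta J},
\]
so $J\lesssim\beta\delta\,(\beta\alpha^2+M^2)$. It remains to note that $\beta\alpha^2\le K$ and $M^2\lesssim K+\log^2(e/\delta)$.\hfill\IEEEQED

\end{document}
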